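# Beyond α²: How Message Size Determines the Order of Accuracy of Strongly Convex FLIX

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FLIX formulation of personalized federated learning, each client mixes its own optimal model with a shared model of weight $\alpha$. For smooth strongly convex losses and a fixed number of rounds, the known error bounds scale as $\alpha^2$. We determine how far this exponent can be raised. We consider strongly convex losses on $\mathbb R^d$ with bounded derivatives of orders $2,\dots,s+1$ and minimizers in a fixed ball. Suppose that in round $t$ each of $n$ clients uploads between $Cd^{p_t}\log(2/\alpha)$ and $d^{p_t+1}/n$ bits, where the $p_t$ are positive integers. For any fixed number of rounds $K$ and large $d$, the minimax error over all randomized protocols with unlimited local computation is $\Theta(\alpha^{2a_K})$. Here $a_K$ is given by an explicit recursion in $p_1,\dots,p_K$ and $s$. For example, if $s\ge2$ and all messages but one are vector-sized, a Hessian-sized message gives error $\alpha^{2K+2}$ when sent first and only $\alpha^4$ when sent last. For constant $p_t=p\in[2,s]$, small $\alpha$ and a slightly narrower range of message lengths, we also find the number of rounds needed for accuracy $\varepsilon$ up to an additive constant.

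## 1 INTRODUCTION

Personalization changes both what federated clients learn and how much they must communicate. Gasanov, Khaled, Horváth and Richtárik (2022) made this link explicit. Client $i$ first computes the minimizer $x_i$ of its loss $f_i$, and the clients then solve

$$\min_{x\in\mathbb R^d}\Big[\tilde f(x):=\frac1n\sum_{i=1}^n f_i\big(\alpha_ix+(1-\alpha_i)x_i\big)\Big].\tag{FLIX}$$

Suppose that all $\alpha_i$ equal $\alpha$. Their Theorem 1 shows that one round of averaging has error $O(\alpha^2)$. Their Theorem 2 multiplies this bound by $(1-\mu/L)^K$ after $K$ further gradient steps. A fixed number of rounds therefore reaches accuracy $\varepsilon$ when $\alpha=O(\sqrt\varepsilon)$. They leave open which algorithm is optimal.

The exponent of $\alpha$ decides how much collaboration a given number of rounds can support. One might try to raise it through local training, smoother losses or longer messages. This leads to our question:

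> *Given the bandwidth of each round, what is the largest power of α that any protocol can guarantee for FLIX?*

### 1.1 Key properties of the optimal order

Our lower bounds use a common $\alpha$. All our results assume strongly convex losses with bounded derivatives of orders $2,\dots,s+1$ and bounded local minimizers.

- **An exact formula.** Fix $K$, let $d$ be large, and let round $t$ carry between $Cd^{p_t}\log(2/\alpha)$ and $d^{p_t+1}/n$ bits per client. Then the minimax error is $\Theta(\alpha^{2a_K})$, with $a_K$ defined in (1).
- **No restriction on the protocol.** Clients may compute anything and encode it in any way. In particular, with at most $d^2/n$ bits per message and fixed $K$, the exponent $2$ of Gasanov et al. cannot be improved, however large $s$ is.
- **Sharp thresholds.** To beat the exponent $2a_K$ as $\alpha\to0$, some round must carry $\Omega(d^{p_t+1}\log(1/\alpha))$ bits in total. That order of bits per client suffices, in any one round with $p_t<s$.
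- **Round complexity up to an additive constant.** Let $2\le p\le s$ and let $\alpha$ be small. With messages of between $Cd^p\log(1/\varepsilon)$ and $d^{p+1}/(n\log^C(1/\varepsilon))$ bits, accuracy $\varepsilon\le\alpha$ takes $\log_p\frac{\log(1/\varepsilon)}{\log(1/\alpha)}+O(1)$ rounds.

### 1.2 Related work

Scafflix (Yi et al., 2023) accelerates the linear rate for FLIX by local training. Its bound still depends on personalization through the factor $\max_i\alpha_i^2$. Hanzely et al. (2020) prove lower bounds for a penalized formulation under a span assumption.

The closest lower bound is due to Arjevani and Shamir (2015). For quadratics, they show that one round needs $\Omega(d^2)$ bits to beat a trivial method. This is the analogue of our case $K=p_1=1$. Their multi-round bounds restrict the operations of the algorithm, and they ask for bounds without that restriction. Tsitsiklis and Luo (1987) prove an unrestricted bound of $\Omega(d\log(1/\varepsilon))$ total bits, which does not constrain messages of the sizes considered here.

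Our algorithm combines classical ideas. Taylor methods have high local order (Traub, 1964; Doikov and Nesterov, 2022), and a Hessian can be reused for several steps (Shamanskii, 1967; Doikov et al., 2023). The polynomial we maintain is a multivariate Abel–Goncharov interpolant (see Davis, 1963). Curvature is also used in one-shot model merging (Matena and Raffel, 2022).

Limits on convergence are known when an algorithm sees only a prescribed oracle (Woźniakowski, 1975; Arjevani et al., 2019; Kornowski and Shamir, 2020; Dereziński et al., 2026). A federated client knows its entire loss and chooses what to send, so those results do not apply. Our main contribution is the lower bounds, which to our knowledge are the first to tie the order of convergence to message length for unrestricted protocols in this setting. Their round-by-round structure comes from pointer chasing (Nisan and Wigderson, 1993), and Lemma 3 plays the role of Shearer's inequality (Chung et al., 1986).

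## 2 THE BANDWIDTH FORMULATION

Fix $0<\mu<L$, $M,R>0$ and an integer $s\ge1$. We call these the *class parameters*. A loss $f\in C^{s+1}(\mathbb R^d)$ is *admissible* if its minimizer has norm at most $R$ and, at every point,

$$\mu I\preceq\nabla^2f\preceq LI,\qquad \|\nabla^jf\|\le M\quad(3\le j\le s+1).$$

Tensor norms are operator norms. The case $s=1$ is the usual smooth strongly convex setting.

There are $n\ge2$ clients. In round $t=1,\dots,K$ they simultaneously upload $B_t$ bits each. A message is any measurable function of the sender's loss, all messages from earlier rounds, and shared randomness. Local computation and the downlink are thus free. The server computes its output $\hat x$ from the messages and the randomness. For $\alpha_1=\dots=\alpha_n=\alpha\in(0,1]$, define

$$\mathrm{Err}:=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_n\text{ admissible}}\ \mathbb E\big[\tilde f(\hat x)-\min\tilde f\big].$$

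A *schedule* is a list $p_1,\dots,p_K$ of positive integers. Informally, round $t$ has room for a tensor of order $p_t$. Put

$$q_k:=\max_{t\le k}p_t,\qquad q:=q_K,\qquad \ell_k:=\min\{q_k,s\}.$$

For $1\le j\le q_k$, let

$$\sigma_j(k):=\max\{t\le k:p_t\ge j\}-1.$$

Then $k-1=\sigma_1(k)\ge\sigma_2(k)\ge\cdots$. The *order* of the schedule is $a_K$, where

$$a_0:=1,\qquad a_k:=\sum_{j=1}^{\ell_k}a_{\sigma_j(k)}.\tag{1}$$

The sequence $a_k$ is nondecreasing, because the first term of the sum is $a_{k-1}$. We now give two informal readings of (1).

### 2.1 Motivation 1: from one-shot averaging to stale Taylor models

The deployed models start within $O(\alpha)$ of their optimal values, which already gives error $O(\alpha^2)$. Suppose that they are within $\rho_t$ after round $t$, and that clients send as many derivatives as fit. After round $k$, the server's latest $j$-th derivative was evaluated at iterate $\sigma_j(k)$. Integrating once for each derivative suggests $\rho_k\approx\prod_{j\le\ell_k}\rho_{\sigma_j(k)}$. With $\rho_0=\alpha$, this is $\alpha^{a_k}$.

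### 2.2 Motivation 2: from pointer chasing to tensor chasing

Suppose that block $k$ of the solution is a random tensor, held by one client, applied to blocks $\sigma_1(k),\sigma_2(k),\dots$ produced by another client. In round $t\le k$, at least $p_t$ of these arguments are still unknown to the tensor's owner. About $d^{p_t+1}$ entries or more could therefore matter, and a shorter message cannot describe them. The size of block $k$ is the product of the sizes of its arguments, which again leads to (1).

## 3 THEORY AND ALGORITHMS

We begin with a change of variables that moves $\alpha$ into the initial distance. All proofs are in the appendix.

**Proposition 1.** *Let the $f_i$ be admissible, let $\alpha_i\in(0,1]$, and put $\alpha=\max_i\alpha_i$. Define*

$$\varphi_i(u):=\frac{\alpha^2}{\alpha_i^2}f_i\Big(\frac{\alpha_i}{\alpha}u+(1-\alpha_i)x_i\Big),\qquad \pi_i:=\frac{\alpha_i^2}{\sum_l\alpha_l^2},\qquad \Phi:=\sum_i\pi_i\varphi_i.$$

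*Each $\varphi_i$ is admissible and has minimizer $\alpha x_i$. The minimizer $u^*$ of $\Phi$ satisfies $\|u^*\|\le LR\alpha/\mu$, and*

$$\tilde f(x)-\min\tilde f\le\tfrac L2\|\alpha x-u^*\|^2.$$

*If all $\alpha_i$ are equal, then $\tilde f(x)=\Phi(\alpha x)$ and $\tilde f(x)-\min\tilde f\ge\frac\mu2\|\alpha x-u^*\|^2$.*

### 3.1 Distributed stale Taylor method

Set

$$\bar M=\max\{L,M\},\qquad A=\frac{16\bar M}{\mu},\qquad \theta=\frac{ALR\alpha}{\mu},\qquad \delta=\frac{\mu\theta^{a_K}}{4sA},$$

and let $U$ be the ball of radius $\theta/A$ about the origin.

**Algorithm 1.** If $\theta>1$, output $0$. Otherwise start from $u^0=0$ and the polynomial $Q_0=0$. For $t=1,\dots,K$:

1. For $1\le j\le\min\{p_t,s\}$, client $i$ sends a symmetric tensor within $\delta$ of $\nabla^j\varphi_i(u^{t-1})$.
2. The server forms the $\pi$-weighted average $S_j$ of the tensors of order $j$ and sets
$$Q_t(u)=Q_{t-1}(u)+\sum_{j=1}^{\min\{p_t,s\}}\frac1{j!}\big(S_j-\nabla^jQ_{t-1}(u^{t-1})\big)[u-u^{t-1}]^j.$$
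3. It broadcasts $u^t=\arg\min_UQ_t$ if $\ell_t\ge2$, and $u^t=0$ otherwise.

The output is $\hat x=u^K/\alpha$.

**Theorem 1.** *There is a constant $C_0$, depending only on the class parameters, with the following property. For every schedule, all admissible losses and all $\alpha_i\in(0,1]$ with maximum $\alpha$, Algorithm 1 needs at most $C_0a_Kd^{p_t}\log(2/\alpha)$ bits per client in round $t$, and*

$$\tilde f(\hat x)-\min\tilde f\le(C_0\alpha)^{2a_K}.$$

### 3.2 Lower bounds for arbitrary protocols

Our main result shows that this exponent is optimal. Let $d_0:=16q(K+1)\lceil\log(8(K+1)(q+1))\rceil$.

**Theorem 2.** *Fix a schedule. There are $c,C>0$, depending only on the schedule and the class parameters, such that for all $n\ge2$, $d\ge d_0$, $\alpha\in(0,1]$ and all budgets $B_t$,*

$$\mathrm{Err}\ \ge\ c\,\alpha^{2a_K}\exp\Big(-C\sum_{t=1}^K\frac{nB_t}{d^{\,p_t+1}}\Big).$$

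**Corollary 1.** *Fix a schedule and let $d\ge d_0$. The implied constants below depend only on the schedule and the class parameters.*

- *(i) If $C_0a_Kd^{p_t}\log(2/\alpha)\le B_t\le d^{p_t+1}/n$ for all $t$, then $\mathrm{Err}=\Theta(\alpha^{2a_K})$.*
- *(ii) Fix $\eta>0$. If $\alpha$ is small enough and $\mathrm{Err}\le\alpha^{2a_K+\eta}$, then $nB_t=\Omega(\eta\,d^{p_t+1}\log(1/\alpha))$ for some $t$.*
- *(iii) Raising any one entry $p_t<s$ by one strictly increases $a_K$.*

Two observations follow.

- **Affordable collaboration.** In the range of (i), accuracy $\varepsilon$ is attainable exactly when $\alpha\lesssim\varepsilon^{1/(2a_K)}$, up to a constant factor. This range is nonempty once $d$ exceeds a constant times $n\log(2/\alpha)$.
- **Fixed dimension.** Keep $d\ge d_0$ fixed, use the budgets of Theorem 1, and let $\alpha\to0$. The best exponent then lies between $2a_K$ and $2a_K+O(n/d)$.

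The constants in Theorem 2 depend on $K$. For a constant schedule, a second argument allows $K$ to grow.

**Theorem 3.** *Let $2\le p\le s$. There are $c_1,C_1>0$, depending only on the class parameters, with the following property. For all $K\ge1$ and $\alpha\in(0,1]$, if $d\ge C_1^K$ and $nB_t\le C_1^{-K}d^{p+1}$ for all $t$, then*

$$\mathrm{Err}\ge(c_1\alpha)^{2p^K}.$$

**Corollary 2.** *Let $2\le p\le s$. There are $\alpha_0,C>0$, depending only on the class parameters, with the following property. Suppose that $0<\varepsilon\le\alpha\le\alpha_0$ and that every message has $B$ bits, where*

$$Cd^p\log(1/\varepsilon)\le B\le\frac{d^{p+1}}{n\log^C(1/\varepsilon)}.$$

*Then the least $K\ge1$ with $\mathrm{Err}\le\varepsilon$ lies in $[K_*-2,K_*+1]$, where*

$$K_*=\log_p\frac{\log(1/\varepsilon)}{\log(1/\alpha)}.$$

## 4 EXAMPLES

Table 1 evaluates (1) for several schedules.

**Table 1.** Minimax error under the hypotheses of Corollary 1(i).

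| SCHEDULE | SMOOTHNESS | ERROR |
|---|---|---|
| any | $s=1$ | $\Theta(\alpha^2)$ |
| $1,\dots,1$ | any $s$ | $\Theta(\alpha^2)$ |
| one round, $p$ | any $s$ | $\Theta(\alpha^{2\min\{p,s\}})$ |
| $1,\dots,1,2$ | $s\ge2$ | $\Theta(\alpha^4)$ |
| $2,1,\dots,1$ | $s\ge2$ | $\Theta(\alpha^{2(K+1)})$ |
| $3,2,\dots,2$ | $s\ge3$ | $\Theta(\alpha^{2(2^{K+1}-1)})$ |
| $p,\dots,p$ | any $s$ | $\Theta(\alpha^{2\min\{p,s\}^K})$ |

The recursion also says when to spend bandwidth. Let $s\ge2$. Suppose that $p_t=2$ in rounds $t_1<\dots<t_H$ and $p_t=1$ otherwise, and put $t_{H+1}=K+1$. Each round in $[t_h,t_{h+1})$ adds $a_{t_h-1}$ to the order. By the AM–GM inequality,

$$a_K=\prod_{h=1}^H(1+t_{h+1}-t_h)\le(1+K/H)^H.$$

If $H$ divides $K$, equality holds when the large messages are evenly spaced from round 1. This is the schedule of Shamanskii's method. In the range of Corollary 1(i), no protocol obtains a higher order from $H$ Hessian-sized rounds and $K-H$ vector-sized rounds placed in advance.

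# APPENDIX

## A BASIC FACTS AND NOTATION

Logarithms are natural unless a base is shown, and $\|\cdot\|_F$ is the Frobenius norm. In an $N$-dimensional normed space, any subset of a ball of radius $r$ contains a $\delta$-net of size at most $(1+2r/\delta)^N$.

For a standard Gaussian $g\in\mathbb R^m$ and any $y$,

$$\mathbb P(\|g-y\|\le\zeta\sqrt m)\le(\zeta\sqrt e)^m.\tag{2}$$

Indeed, the density is at most $(2\pi)^{-m/2}$, and a ball of radius $\sqrt m$ has volume at most $(2\pi e)^{m/2}$.

For a random array $Z$ with $N$ entries, let $D(Z)$ be the Kullback–Leibler divergence of its law from the standard Gaussian law. Let $D(Z\mid Y)$ be the average of this divergence over the conditional laws given $Y$. We use the following standard facts.

- **(F1)** $D(Z,Z'\mid Y)=D(Z\mid Y)+D(Z'\mid Y,Z)$, and both terms are nonnegative.
- **(F2)** $D(Z\mid Y,Y')=D(Z\mid Y)+I(Z;Y'\mid Y)$. The last term is at most $B$ if $Y'$ has $B$ bits, and is zero if $Z$ and $Y'$ are independent given $Y$.
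- **(F3)** If $O$ has orthonormal rows and is a function of $Y$, then $D(OZ\mid Y)\le D(Z\mid Y)$.
- **(F4)** For $\phi\ge0$ and standard Gaussian $g$, we have $\mathbb E\phi(Z)\le D(Z)+\log\mathbb Ee^{\phi(g)}$ (Donsker–Varadhan).
- **(F5)** If $D(Z)<\infty$, then $D(Z)=-h(Z)+\frac12\mathbb E\|Z\|_F^2+\frac N2\log2\pi$, where $h$ is differential entropy, and all terms are finite.
- **(F6)** $Z$ can be coupled with a standard Gaussian array $Z'$ so that $\mathbb E\|Z-Z'\|_F^2\le2D(Z)$ (Talagrand, 1996).
- **(F7)** If $Z,Z'$ are independent given $Y$, they remain independent after further conditioning on a function of $(Y,Z)$.

## B PROOFS FOR SECTION 3

### B.1 Proof of Proposition 1

The $j$-th derivative of $\varphi_i$ is $(\alpha_i/\alpha)^{j-2}$ times that of $f_i$, so the derivative bounds are preserved. The argument of $f_i$ equals $x_i$ when $u=\alpha x_i$. Hence $\mu\|u^*\|\le\|\nabla\Phi(0)\|\le LR\alpha$.

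Finally, $\tilde f(x)=\nu\,\Phi(\alpha x)$ with $\nu=\frac1n\sum_i\alpha_i^2/\alpha^2\le1$, and $\nu=1$ when the $\alpha_i$ are equal. The remaining claims follow from smoothness and strong convexity of $\Phi$. ∎

### B.2 Proof of Theorem 1

Put $\rho_k=\theta^{a_k}/A$. By Proposition 1, $\|u^*\|\le\rho_0$, and the error bound follows once $\|\alpha\hat x-u^*\|\le\rho_K$. This is immediate if $\theta>1$. Assume $\theta\le1$, so that $\rho_K\le\dots\le\rho_0\le1/16$.

We prove $\|u^k-u^*\|\le\rho_k$ by induction. If $k=0$ or $\ell_k=1$, then $u^k=0$ and $a_k=1$, so the claim holds. Otherwise write $\ell=\ell_k\ge2$, $\sigma_j=\sigma_j(k)$ and $\Delta=\Phi-Q_k$.

Since $\deg Q_k\le\ell\le s$, we have $\|\nabla^{\ell+1}\Delta\|\le\bar M$ everywhere. For $j\le\ell$, round $\sigma_j+1$ sets the $j$-th derivative of the model at $u^{\sigma_j}$ to $S_j$. Later rounds up to $k$ add polynomials of degree less than $j$. Therefore $\|\nabla^j\Delta(u^{\sigma_j})\|\le\delta$.

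Let $V_1\subseteq\dots\subseteq V_\ell$ be convex sets of diameter at most $1$ with $u^{\sigma_j}\in V_j$. Integration along segments gives

$$\sup_{V_j}\|\nabla^j\Delta\|\le\delta+\operatorname{diam}(V_j)\sup_{V_j}\|\nabla^{j+1}\Delta\|.$$

By downward induction on $j$,

$$\sup_{V_j}\|\nabla^j\Delta\|\le s\delta+\bar M\prod_{l=j}^{\ell}\operatorname{diam}(V_l).\tag{3}$$

First take every $V_l=U$ and $j=2$. On $U$ we get $\|\nabla^2\Delta\|\le s\delta+2\bar M/A\le\mu/2$. So $Q_k$ is $\mu/2$-strongly convex on $U$.

Next let $V_l$ be the ball of radius $\rho_{\sigma_l}$ about $u^*$, and take $j=1$. These balls are nested, and $u^{\sigma_l}\in V_l$ by the induction hypothesis. Using (1), $\ell\ge2$ and $\nabla\Phi(u^*)=0$,

$$\|\nabla Q_k(u^*)\|\le s\delta+\bar M(2/A)^2\theta^{a_k}\le\tfrac\mu4\rho_k+\tfrac\mu4\rho_k.$$

Since $u^*\in U$, optimality of $u^k$ gives $\langle\nabla Q_k(u^k),u^*-u^k\rangle\ge0$. Strong convexity then yields

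$$\tfrac\mu2\|u^*-u^k\|^2\le\langle\nabla Q_k(u^*),u^*-u^k\rangle\le\tfrac\mu2\rho_k\|u^*-u^k\|,$$

which completes the induction.

It remains to count bits. On $U$ we have $\|\nabla\varphi_i\|\le L(\rho_0+\alpha R)\le2L\rho_0\le\bar M$. Thus each derivative to be sent has norm at most $\bar M$ and lies in a space of dimension at most $d^{p_t}$. A point of a $\delta$-net can be named with $\lceil d^{p_t}\log_2(1+2\bar M/\delta)\rceil$ bits. At most $s$ tensors are sent per round, and the logarithm is $O(a_K\log(2/\alpha))$. ∎

### B.3 The hard instances

From now on all $\alpha_i$ equal $\alpha$, and $d\ge d_0$. Split the clients into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The index $i\in\{1,2\}$ now denotes a group, $i'$ denotes the other group, and $\omega_i=n/n_i\le3$. All clients in a group have the same loss.

Let $m=8\lfloor d/(16q(K+1))\rfloor$, so that $m\ge d/(4q(K+1))$. Divide the coordinates of $z\in\mathbb R^d$ into blocks

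$$z_{k,i,j}\in\mathbb R^m\qquad(0\le k\le K,\ \ i\in\{1,2\},\ \ 1\le j\le q)$$

and a remainder. We call $k$ the *level* of a block and write $z_{k,i}=(z_{k,i,j})_{j\le q}\in\mathbb R^{qm}$.

Group $i$ holds multilinear maps $T_{k,i}:(\mathbb R^m)^{q_k}\to\mathbb R^{qm}$ for $0\le k\le K$. We set $q_0=0$, so $T_{0,i}$ is a vector. Define the scales

$$r_k=\alpha^{a_k},\qquad \tau_k=\begin{cases}r_{\sigma_s(k)}&\text{if }q_k\ge s,\\1&\text{if }q_k<s,\end{cases}\qquad \tau_{k,j}=\max\{\tau_k,r_{\sigma_j(k)}\}.$$

For $k\ge1$ we have $r_k\le\tau_k\le1$. Also $\tau_{k,j}=\tau_k$ for $j\le\ell_k$, and $\tau_{k,j}=r_{\sigma_j(k)}$ for $j>\ell_k$. By (1),

$$\tau_k^s\prod_{j\le q_k}\tau_{k,j}^{-1}=r_k\prod_{j\le q_k}r_{\sigma_j(k)}^{-1}.\tag{4}$$

Fix a smooth function $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\chi(z)=\psi(\|z\|^2)z$. This map is the identity on the unit ball, and it and each of its derivatives are bounded independently of the dimension.

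Let $\gamma\in(0,\frac12]$ and $\gamma_k=2^{-k}\gamma$. For $k\ge1$ define

$$\Psi_{k,i}(z)=\gamma_k\tau_k^s\,T_{k,i}\Big[\big(\chi(z_{\sigma_j(k),i',j}/\tau_{k,j})\big)_{j\le q_k}\Big],$$

and set

$$H_i(z)=\sum_{k=1}^K\Big(\tfrac12\|\Psi_{k,i}(z)\|^2-\big\langle\tau_k\chi(z_{k,i}/\tau_k),\Psi_{k,i}(z)\big\rangle\Big).$$

Let $x_i$ equal $\omega_i\gamma T_{0,i}$ in position $(0,i)$ and zero elsewhere. With $\bar L=(\mu+L)/2$, the loss of group $i$ is

$$f_i(z)=\bar L\Big(\tfrac12\|z-x_i\|^2+\omega_iH_i(z)\Big).$$

**Lemma 1.** *One can choose $\gamma$, depending only on $q$ and the class parameters, so that the following holds. If $\|T_{k,i}\|\le1$ for all $k$, then $f_i$ is admissible with minimizer $x_i$. If this holds for both groups, then*

$$u^*_{k,i}=\gamma_kr_k\,T_{k,i}\Big[\big(u^*_{\sigma_j(k),i',j}/r_{\sigma_j(k)}\big)_{j\le q_k}\Big]\qquad(0\le k\le K).\tag{5}$$

*Proof.* In this proof $C$ depends only on $q$ and $s$. Let $0\le b\le s+1$. Since $\tau_{k,j}\ge\tau_k$, the product rule gives $\|\nabla^b\Psi_{k,i}\|\le C\gamma_k\tau_k^{s-b}$. The $b$-th derivative of $\tau_k\chi(\cdot/\tau_k)$ has norm at most $C\tau_k^{1-b}$. Hence

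$$\|\nabla^bH_i\|\le C\sum_k\gamma_k\big(\tau_k^{2s-b}+\tau_k^{s+1-b}\big)\le2C\gamma.$$

For small $\gamma$, the derivative bounds on $f_i$ therefore hold, and $\|x_i\|\le3\gamma\le R$.

Each term of $H_i$ is a product of two factors that vanish at $0$. Moreover, $H_i$ does not depend on $z_{0,i}$. So $\nabla H_i(x_i)=\nabla H_i(0)=0$, and $x_i$ minimizes $f_i$.

For the same reason $H_i(u+(1-\alpha)x_i)=H_i(u)$. Averaging over clients gives

$$\Phi(u)/\bar L=\tfrac12\|u\|^2-\sum_i\langle u_{0,i},\alpha\gamma T_{0,i}\rangle+H_1(u)+H_2(u)+\text{const}.$$

Define a point $u^\circ$ by the recursion (5), with zero remainder. By induction, $\|u^\circ_{k,i}\|\le r_k/2$. Thus every $\chi$ in $H_1$ and $H_2$ acts as the identity near $u^\circ$. In that neighborhood, $2\Phi(u)/\bar L$ equals a constant plus

$$\sum_i\|u_{0,i}-\alpha\gamma T_{0,i}\|^2+\sum_{k\ge1}\sum_i\|u_{k,i}-\Psi_{k,i}(u)\|^2+\|\text{remainder of }u\|^2.$$

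By (4), this expression vanishes at $u^\circ$. So $u^\circ$ is a local minimizer, and $u^\circ=u^*$ by strong convexity. ∎

### B.4 Reduction to a Gaussian chain

Let the $G_{k,i}$ be independent standard Gaussian arrays with the shapes of the $T_{k,i}$. Set

$$T_{k,i}=\frac{G_{k,i}}{\Lambda\sqrt m},\qquad \Lambda^2=8\big(1+2q\log(4q+5)\big).$$

Take a $\frac1{2(q+1)}$-net of the unit sphere in each input space and in the output space. These spaces have total dimension at most $2qm$. The norm of $G_{k,i}$ is at most twice the largest value of the associated multilinear form on the nets. A union bound gives

$$\mathbb P(\|T_{k,i}\|>1)\le(4q+5)^{2qm}e^{-\Lambda^2m/8}=e^{-m}.\tag{6}$$

Define vectors $g_{k,i}\in\mathbb R^{qm}$ and unit vectors $w_{k,i,j}\in\mathbb R^m$ recursively by

$$g_{k,i}=G_{k,i}\big[(w_{\sigma_j(k),i',j})_{j\le q_k}\big],\qquad w_{k,i,j}=\frac{g_{k,i,j}}{\|g_{k,i,j}\|}.$$

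The array $G_{k,i}$ is independent of all lower levels, so $g_{k,i}$ is standard Gaussian.

Fix a deterministic protocol. If a group has some $\|T_{k,i}\|>1$, let its clients send zero strings. Let $\Pi_{t,i}$ consist of the round-$t$ messages of group $i$ together with $g_{t-1,i}$. Let $F_0$ be trivial and put

$$F_t=(F_{t-1},\Pi_{t,1},\Pi_{t,2}).$$

Write $\mathbf G_i=(G_{k,i})_k$. Then $\Pi_{t,i}$ is a function of $(F_{t-1},\mathbf G_i)$. By (F7),

$$\mathbf G_1\text{ and }\mathbf G_2\text{ are independent given }F_t.\tag{7}$$

Finally, define numbers $\beta_k=(\gamma_k/\Lambda)\prod_{j\le q_k}(\beta_{\sigma_j(k)}/5)$ for $0\le k\le K$.

**Lemma 2.** *Suppose that for every deterministic protocol and every function $y$ of $F_K$,*

$$\mathbb P\big(\|g_{K,1,1}-y\|\le\zeta\sqrt m\big)\le\tfrac14.\tag{8}$$

*Then $\mathrm{Err}\ge\frac\mu4(\beta_K\zeta\alpha^{a_K})^2$.*

*Proof.* Let $E$ be the event that all $\|T_{k,i}\|\le1$ and all $\|g_{k,i,j}\|\ge\sqrt m/5$. By (2), (6) and $d\ge d_0$,

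$$\mathbb P(E^c)\le2(K+1)(q+1)e^{-m}\le\tfrac14.$$

On $E$, equation (5) gives $u^*_{k,i}=r_k\xi_{k,i}\,g_{k,i}/\sqrt m$, where

$$\xi_{k,i}=\frac{\gamma_k}{\Lambda}\prod_{j\le q_k}\frac{\xi_{\sigma_j(k),i'}\,\|g_{\sigma_j(k),i',j}\|}{\sqrt m}\ \ge\ \beta_k.$$

The scalar $\xi_{K,1}$ depends only on the vectors $g_{l,i}$ with $l<K$, so it is a function of $F_K$. Apply (8) with $y=\sqrt m\,\alpha\hat x_{K,1,1}/(r_K\xi_{K,1})$. With probability at least $\frac12$, the event $E$ holds and $\|\alpha\hat x-u^*\|\ge\beta_K\zeta r_K$. By Proposition 1,

$$\mathbb E\big[\mathbf 1_E\,(\tilde f(\hat x)-\min\tilde f)\big]\ge\tfrac\mu4(\beta_K\zeta r_K)^2.$$

For a randomized protocol, average this inequality over its randomness. All instances in $E$ are admissible, and the claim follows. ∎

### B.5 A lemma on random contractions

The next lemma bounds the information that remains about a matrix after it is applied to an independent, partly known direction.

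**Lemma 3.** *Let $m$ be a multiple of $8$. Let $X\in\mathbb R^{N\times m}$ and $v\in\mathbb R^m$ be independent given $Y$, with $D(X\mid Y)$ and $D(v\mid Y)$ finite. Put $w=v/\|v\|$ and suppose that $\mathbb E\|Xw\|^2\le N$. Then*

$$D(Xw\mid Y,v)\le\frac2mD(X\mid Y)+\frac{4N}mD(v\mid Y)+2N.$$

*Proof.* Fix the value of $Y$ until the last step.

Let $S$ be a subspace of dimension $m/2$ and let $g\in\mathbb R^m$ be standard Gaussian. The variable $\operatorname{dist}(g,S)^2$ is chi-square with $m/2$ degrees of freedom, so

$$\mathbb E\operatorname{dist}(g,S)^{-m/4}=\prod_{l=1}^{m/8}\Big(\frac m2-2l\Big)^{-1}\le(m/4)^{-m/8}.$$

Jensen's inequality gives $\mathbb E\|g\|^{-m/4}\ge m^{-m/8}$. The norm and direction of $g$ are independent, so $\mathbb E\operatorname{dist}(g/\|g\|,S)^{-m/4}\le2^{m/4}$. By (F4),

$$\mathbb E\log\frac1{\operatorname{dist}(w,S)}\le\frac4mD(v)+\log2.\tag{9}$$

The same bound holds for smaller subspaces, by inclusion.

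Draw copies $w_1,\dots,w_{m/2}$ of $w$, independent of each other and of $X$, and fix their values. They are almost surely linearly independent. Let $\kappa_l$ be the distance from $w_l$ to the span of its predecessors. Gram–Schmidt factors the matrix $W=(w_1,\dots,w_{m/2})$ as $OJ$, where $O$ has orthonormal columns and $\det J=\prod_l\kappa_l$. Subadditivity of entropy and a change of variables give

$$\sum_lh(Xw_l)\ge h(XW)=h(XO)+N\sum_l\log\kappa_l.$$

Apply (F5) on both sides, drop the second moment of $XO$, and use $D(XO)\le D(X)$ from (F3). This yields

$$\sum_lD(Xw_l)\le D(X)+N\sum_l\log\frac1{\kappa_l}+\frac12\sum_l\mathbb E_X\|Xw_l\|^2.$$

Average over the copies using (9), divide by $m/2$, and average over $Y$. The claim follows because $\log2+\frac12<2$. ∎

### B.6 Proof of Theorem 2

For $t<k$ let $q(t,k)=\max\{p_{t+1},\dots,p_k\}$, and let $q(k,k)=0$. For $l\ge t$, form $X^t_{l,i}$ from $G_{l,i}$ by inserting $w_{\sigma_j(l),i',j}$ into every input slot $j$ with $\sigma_j(l)<t$. By the definition of $\sigma_j$, the slots left open are exactly those with $j\le q(t,l)$. In particular, $X^t_{t,i}=g_{t,i}$. Each $X^t_{l,i}$ is a function of $(F_t,\mathbf G_i)$.

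Set $b=\sum_tnB_t/m^{p_t+1}$, $\lambda_0=0$ and

$$\lambda_t=2^q\big(\lambda_{t-1}+b+Kq(4\lambda_{t-1}+2)\big).$$

We claim that for both groups and all $0\le t\le k\le K$,

$$D\big(X^t_{t,i},\dots,X^t_{k,i}\,\big|\,F_t\big)\le\lambda_t\,m^{q(t,k)+1}.\tag{10}$$

For $t=0$ the left side is zero. Assume (10) at time $t-1$, and fix $i$ and $k\ge t$. Write

$$P'=q(t,k),\qquad P=q(t-1,k)=\max\{p_t,P'\}.$$

**Step 1: the messages of group $i$.** Let $Z=(X^{t-1}_{t,i},\dots,X^{t-1}_{k,i})$ and $Y=(F_{t-1},\Pi_{t,i})$. Use (F1) to condition on $g_{t-1,i}=X^{t-1}_{t-1,i}$, and then (F2) to condition on the messages. Since $P\ge p_t$,

$$D(Z\mid Y)\le\lambda_{t-1}m^{P+1}+nB_t\le(\lambda_{t-1}+b)\,m^{P+1}.\tag{11}$$

**Step 2: the vector of group $i'$.** Let $v=g_{t-1,i'}$, with blocks $v_1,\dots,v_q$. By (7), it is independent of $\Pi_{t,i}$ given $F_{t-1}$. The induction hypothesis for group $i'$ with $k=t-1$ gives

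$$D(v\mid Y)=D(v\mid F_{t-1})\le\lambda_{t-1}m.\tag{12}$$

**Step 3: closing the common slots.** If $P'<P$, then $P=p_t$, and every array in $Z$ has exactly $P$ open slots. Moreover, $q(t,l)\le P'$ for $t\le l\le k$. So for each $j\in(P',P]$, slot $j$ of every array in $Z$ must be filled with the same vector $v_j/\|v_j\|$.

For $P'\le j\le P$, let $Z_j$ be $Z$ with slots $j+1,\dots,P$ filled. Put

$$Y_j=(Y,v_{j+1},\dots,v_P),\qquad \delta_j=D(Z_j\mid Y_j)/m^{j+1}.$$

For $j>P'$, view $Z_j$ as one matrix whose columns are indexed by slot $j$. It has $N\le Kqm^j$ rows, and $Z_{j-1}=Z_jv_j/\|v_j\|$. We check the hypotheses of Lemma 3.

- By (7) and (F7), $\mathbf G_1$ and $\mathbf G_2$ are independent given $Y_j$. Hence so are $Z_j$ and $v_j$.
- By (12) and (F1), $D(v_j\mid Y_j)\le\lambda_{t-1}m$.
- Unconditionally, each entry of $Z_{j-1}$ is standard normal, because $G_{l,i}$ is independent of the unit vectors inserted into it. Thus $\mathbb E\|Z_{j-1}\|_F^2=N$.

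The lemma gives $\delta_{j-1}\le2\delta_j+Kq(4\lambda_{t-1}+2)$. There are at most $q$ such steps, so (11) implies $\delta_{P'}\le\lambda_t$. If $P'=P$, this conclusion follows from (11) directly.

**Step 4: the remaining slots.** Passing from $Y_{P'}$ to $F_t$ adds only functions of $(F_{t-1},\mathbf G_{i'})$. It therefore leaves the conditional law of $Z_{P'}$ unchanged. The remaining slots that close at time $t$ are filled with unit vectors determined by $F_t$. This is a linear map with orthonormal rows, so (F3) proves (10).

**Conclusion.** Taking $t=k=K$ in (10) and using (F1), we get $D(g_{K,1,1}\mid F_K)\le\lambda_Km$. Put $\zeta=e^{-4\lambda_K-2}$. By (2), a ball of radius $\zeta\sqrt m$ has Gaussian measure at most $e^{-\Gamma}$, where $\Gamma=m(4\lambda_K+\frac32)$.

Given $F_K$, apply (F4) to $\Gamma$ times the indicator of such a ball about $y$, and then average. We obtain

$$\mathbb P\big(\|g_{K,1,1}-y\|\le\zeta\sqrt m\big)\le\frac{\lambda_Km+\log2}{\Gamma}\le\frac14.$$

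Lemma 2 now gives

$$\mathrm{Err}\ge\tfrac\mu4\beta_K^2\,e^{-8\lambda_K-4}\,\alpha^{2a_K}.$$

The recursion for $\lambda_t$ gives $\lambda_K=O(1+b)$, and $m\ge d/(4q(K+1))$ gives $b=O(\sum_tnB_t/d^{p_t+1})$. These constants and $\beta_K$ depend only on the schedule and the class parameters. ∎

### B.7 Proof of Theorem 3

Use the schedule $p_t=p$. Then $q=p$, $\sigma_j(k)=k-1$ and $a_K=p^K$. For large $C_1$, the assumption $d\ge C_1^K$ implies $d\ge d_0$.

Neither $\gamma$ nor $\Lambda$ depends on $K$, and $\log(1/\beta_k)=p\log(1/\beta_{k-1})+O(k)$. Since $p\ge2$, we get $\beta_K\ge e^{-O(p^K)}$. By Lemma 2, it suffices to prove (8) with $\zeta=\frac18$.

For a law $\nu$ on $\mathbb R^{pm}$, let $\mathcal W(\nu)$ be the minimum of $\mathbb E\min\{\|v-v'\|/\sqrt m,1\}$ over couplings of $v\sim\nu$ with a standard Gaussian $v'$. Set

$$\epsilon_k=\max_i\ \mathbb E\,\mathcal W\big(\operatorname{law}(g_{k,i}\mid F_k)\big),$$

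so that $\epsilon_0=0$.

Fix $k\ge1$ and $i$. Write $Y=(F_{k-1},\Pi_{k,i})$, $G=G_{k,i}$, $v=g_{k-1,i'}$ and $\bar B=n\sum_tB_t$. The variable $Y$ consists of vectors of levels below $k$, which are jointly independent of $G$, and at most $\bar B$ bits. Thus $D(G\mid Y)\le\bar B$ by (F2).

By (7) and (F7), $G$ and $v$ are independent given $Y$. For the same reason, the law of $v$ given $Y$ is its law given $F_{k-1}$, and the law of $G$ given $F_k$ is its law given $Y$.

Fix the value of $Y$. Couple $G$ with a standard Gaussian array $G'$ as in (F6). Independently, couple $v$ with a standard Gaussian $v'$ optimally for $\mathcal W$. Let $w$ and $w'$ be the tuples of normalized blocks of $v$ and $v'$. Given $(v,v')$, the vector $G'[w']$ is standard Gaussian, while $G[w]$ has the law of $g_{k,i}$ given $F_k$. So the pair $(G[w],G'[w'])$ is an admissible coupling for $\mathcal W$. We split

$$G[w]-G'[w']=\big(G[w]-G[w']\big)+(G-G')[w'].$$

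The blocks of $w'$ are independent and uniform on the sphere, and they are independent of $(G,G')$. Averaging over $Y$,

$$\mathbb E\|(G-G')[w']\|^2=\frac{\mathbb E\|G-G'\|_F^2}{m^p}\le\frac{2\bar B}{m^p}.$$

By (2) and (6), outside an event of probability at most $(p+1)e^{-m}$ we have $\|G\|\le\Lambda\sqrt m$ and $\|v'_j\|\ge\sqrt m/5$ for all $j$. In that case

$$\|w_j-w'_j\|\le\frac{2\|v_j-v'_j\|}{\|v'_j\|}\le\frac{10\|v-v'\|}{\sqrt m},$$

so $\|G[w]-G[w']\|\le10p\Lambda\|v-v'\|$. Combining these bounds,

$$\epsilon_k\le10p\Lambda\,\epsilon_{k-1}+\sqrt{2\bar B/m^{p+1}}+(p+1)e^{-m}.$$

The hypotheses give

$$\frac{\bar B}{m^{p+1}}\le K\big(4p(K+1)\big)^{p+1}C_1^{-K},\qquad m\ge\frac{C_1^K}{4p(K+1)}.$$

Hence $\epsilon_K\le1/64$ for every $K$, once $C_1$ is large enough. Markov's inequality and (2) now give

$$\mathbb P\big(\|g_{K,1,1}-y\|\le\sqrt m/8\big)\le8\epsilon_K+(\sqrt e/4)^m\le\tfrac14.\qquad∎$$

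### B.8 Proofs of the corollaries

*Corollary 1.* Part (i) combines Theorems 1 and 2, since the sum in Theorem 2 is then at most $K$.

For (ii), Theorem 2 gives

$$C\sum_t\frac{nB_t}{d^{p_t+1}}\ge\eta\log(1/\alpha)+\log c\ge\frac\eta2\log(1/\alpha)$$

when $\alpha$ is small. Take the largest term.

For (iii), let primes refer to the schedule in which $p_t$ is raised to $j=p_t+1\le s$. No index $\sigma_l(k)$ and no $\ell_k$ decreases. By induction, no term in (1) decreases.

The $j$-th term of $a'_t$ is $a_{t-1}$. In $a_t$ that term is either absent or equal to $a_\sigma$, with $\sigma\le t-2$ and $p_{\sigma+1}\ge j\ge2$. In the second case, $a_\sigma<2a_\sigma\le a_{\sigma+1}\le a_{t-1}$. So $a'_t>a_t$ in both cases. The first term of (1) carries the strict inequality to every later round. ∎

*Corollary 2.* Choose $\alpha_0\le\min\{c_1,C_0^{-2},1/e\}$. With the constant schedule $p$, Theorem 1 gives error at most $\alpha^{p^K}$. This is at most $\varepsilon$ for $K=\max\{1,\lceil K_*\rceil\}$, and the messages then have $O(d^p\log(1/\varepsilon))$ bits.

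Now let $1\le K<K_*-2$. Then $2^K\le\log(1/\varepsilon)$. For large $C$, the assumed range of $B$ therefore implies both hypotheses of Theorem 3. That theorem gives

$$\mathrm{Err}\ge\alpha^{4p^K}>\alpha^{p^{K_*}}=\varepsilon.\qquad∎$$

## C DISCUSSION OF THE REMAINING CASES

We do not determine the exact exponent inside the transition windows, where $B_t$ lies between $d^p/n$ and a constant times $d^p\log(1/\alpha)$. For nonconstant schedules our constants depend on $K$, so the order is exact only for a fixed number of rounds. The lower bounds are worst-case statements over admissible losses, and they do not exclude better results for a specific family such as logistic regression.
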